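# Characteristic Sets of Average Consensus Networks over Finite Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network whose agents compute modulo a prime $p$ can obtain the exact average of its initial values by iterating one constant matrix, if suitable weights exist. We ask which primes a given interaction graph can use, when every agent may also weight its own state. We determine exactly which sets of primes arise from directed graphs with at least two agents. They are the sets of primes modulo which a system of integer polynomial equations is solvable, with the single exception of the set of all primes. Connected undirected graphs can always use a positive proportion of the primes, while trees with at least three agents also miss a positive proportion. A star with $n<p$ agents works exactly when $p\equiv1\pmod n$. Finally, if $p\nmid n$, then $n+O(\log\min\{n,p\})$ suitably placed directed links suffice for $n$ agents to average. If $p>n$, then $n+\Omega(\log n/\log\log n)$ links are necessary.

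## 1 Introduction

Finite-field consensus networks were introduced by Pasqualetti, Borra and Bullo [1] for agents that store and exchange only finitely many symbols. Each agent repeatedly replaces its state with a fixed linear combination, modulo a prime $p$, of the states it can see. With the right weights all agents reach the average modulo $p$ in finite time. If $p$ exceeds the sum of the initial values, they can then recover the ordinary average. For this reason [1] regards $p$ as a design parameter, to be taken large enough.

In this work we ask whether $p$ is really free once the interaction graph is fixed. We call the set of primes over which a graph can average its *characteristic set*, and we ask what this set can be. Three agents on an undirected path already show that the answer is arithmetic: they can use $7$ and $13$, but not $5$ or $11$.

**Related work** The matrices achieving consensus and average consensus over $\mathbb F_p$ are characterized in [1], which leaves open the existence of weights for a given graph and field. Later work treats higher-order agents on acyclic graphs [2], and generates consensus matrices over a given field by similarity transformations, without fixing the graph [3]. Over the reals, finite-time averaging has been obtained with a constant matrix on de Bruijn graphs [4], with time-varying weights [5,6], and with stored past states [7]. To our knowledge, neither the possible characteristic sets nor the least number of links of an averaging network has been studied.

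The closest analogue of our main theorem is due to Dougherty, Freiling and Zeger [8], who encode polynomial systems in linear network coding problems. The name *characteristic set* comes from matroid theory [9]. In network coding the designer chooses the demands of the receivers. Here the task is always the same, all agents take part in it, and each agent brings a free self-weight that an encoding has to neutralize.

We use Friedland's inverse eigenvalue theorem [10,11] and Ax's theorem on solvability modulo primes [13,14]. The polynomial that governs the edge weights of a star with prescribed real spectrum appears in [12]. Representing monomials by cycles of a weighted graph goes back to Valiant [16], and our lower bound adapts the Wronskian method of Brownawell and Masser [17].

**Contributions** This paper makes three contributions.

First, we classify the characteristic sets of directed graphs, with no exceptional primes (Theorem 4.1). For example, for each prime there is a strongly connected network that averages modulo that prime and no other. Some network averages exactly when $2$ is a cube modulo $p$. No network averages exactly when $p\equiv3\pmod4$.

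Second, we show that the characteristic set of a connected undirected graph has positive density, and that this density is less than one for trees with at least three agents. For stars we compute the set exactly (Theorem 4.2).

Third, we bound the number of links needed for averaging (Theorem 6.1). A bidirectional tree and a binary de Bruijn graph both have $2n-2$ links. We show that $n+O(\log\min\{n,p\})$ links suffice whenever $p\nmid n$. For $p>n$, the term added to $n$ is optimal up to a factor $O(\log\log n)$.

**Paper organization** Section 2 fixes notation and recalls known results. Section 3 defines the model and its building blocks. Section 4 analyzes characteristic sets, and Section 5 constructs networks with a prescribed characteristic set. Section 6 treats sparse networks, and Section 7 lists open problems. The lower bound on links is proved in the Appendix.

## 2 Notation and Preliminary Concepts

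A graph $\mathcal G$ has $n\ge2$ agents and a set of directed *links* $j\to i$ with $j\ne i$. An undirected edge counts as two links. Cycles are directed and have length at least two. We write $\mathbf 1$ for the vector of ones, and we set $u_\ell=z^\ell-1$.

For a finite system $\mathcal S$ of polynomial equations with integer coefficients, $\mathcal P(\mathcal S)$ denotes the set of primes $p$ such that $\mathcal S$ has a solution in $\mathbb F_p$. Densities are natural densities in the set of primes. We use the following known facts.

**(F1)** *Chebotarev's theorem.* Suppose that the set $Z$ of complex solutions of $\mathcal S$ is finite, and let $\Gamma$ be the Galois group of the number field generated by their coordinates. Then the density of $\mathcal P(\mathcal S)$ is the proportion of elements of $\Gamma$ that fix a point of $Z$.

**(F2)** *Friedland's theorem* [10,11]. Let $C\in\mathbb C^{d\times d}$ have all its principal minors nonzero. Every monic polynomial of degree $d$ is the characteristic polynomial of $WC$ for at least one, and at most $d!$, complex diagonal matrices $W$.

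**(F3)** *Ax's theorem* [13,14]. For every $\mathcal S$ there is a nonzero $f\in\mathbb Z[x]$ such that $\mathcal P(\mathcal S)$ and $\mathcal P(\{f=0\})$ differ by finitely many primes.

We recall why (F3) holds. Partition the variety of $\mathcal S$ over $\mathbb Q$ into finitely many smooth irreducible pieces. Each piece is geometrically irreducible over a number field. By the Lang–Weil estimate [15], for large $p$ a piece has an $\mathbb F_p$-point exactly when that field has a prime of degree one above $p$. Take for $f$ the product of defining polynomials of these fields.

## 3 Models of Average Consensus Networks

A *weighting* of $\mathcal G$ is a matrix $A=[a_{ij}]$ such that $a_{ij}=0$ whenever $i\ne j$ and $j\to i$ is not a link. Links may receive weight zero, and the *self-weights* $a_{ii}$ are unrestricted. The network evolves as $x(t+1)=Ax(t)$.

We call $A$ an *averaging matrix* if $n\neq0$ in the field and $A^t=n^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ for all large $t$. When $n\ne0$, this is equivalent to

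$$A\mathbf 1=\mathbf 1,\qquad \mathbf 1^{\mathsf T}A=\mathbf 1^{\mathsf T},\qquad \det(I-zA)=1-z, \tag{1}$$

see [1, Theorem 6.1]. Indeed, both conditions say that $A$ fixes $\mathbf 1$ and restricts to a nilpotent map of the complement $\mathbf 1^\perp$. A matrix satisfying the first two equations is *doubly stochastic*. The **characteristic set** $\mathcal P(\mathcal G)$ is the set of primes $p$ such that some weighting of $\mathcal G$ over $\mathbb F_p$ is an averaging matrix.

A *relay* is an agent with exactly one incoming and one outgoing link, and a *line* is a path of relays. If the row and the column of a relay $v$ sum to one, both of its links have weight $1-a_{vv}$. This gives the following rule.

**(R)** If the rows and columns of a line sum to one, its agents have equal self-weights. If these vanish, all links touching the line have weight one.

A *module* is a graph in which some agents are marked as *inputs* and some as *outputs*. A weighting $B$ of a module is *balanced* if the rows of the non-inputs and the columns of the non-outputs sum to one. Put $b=(I-B)\mathbf 1$ and $c=\mathbf 1^{\mathsf T}(I-B)$, and define the *response*

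$$\theta_B(z)=-\mathbf 1^{\mathsf T}b+z\,c\,(I-zB)^{-1}b. \tag{2}$$

Responses add over disjoint unions. If the module has $N$ agents, the identity $z(I-B)-(I-zB)=(z-1)I$ gives

$$\theta_B=(z-1)\,c\,(I-zB)^{-1}\mathbf 1=N(z-1)+(z-1)^2\,\mathbf 1^{\mathsf T}B(I-zB)^{-1}\mathbf 1. \tag{3}$$

Hence, if $I-B$ is invertible,

$$\theta_B(1)=0,\qquad \theta_B'(1)=N. \tag{4}$$

If $B$ is nilpotent, then $\theta_B$ is a polynomial of degree at most $N$.

The *$M$-closure* of a module is obtained by adding a path $h_1\to\dots\to h_M$, called the *hub*. We also add a link from $h_M$ to every input, a link from every output to $h_1$, and, if $M>1$, the link $h_M\to h_1$.

**Lemma 3.1 *(Closure of a module)*** *Every balanced weighting $B$ extends to a doubly stochastic weighting $A$ of the $M$-closure such that*
$$\det(I-zA)=\det(I-zB)\,\bigl(1-z^M(1+\theta_B)\bigr).$$

**PROOF:** Give weight one to the links of the hub path. Use $b$ as the weights from $h_M$ to the module, and $c$ as the weights from the module to $h_1$. Set the entry $(h_1,h_M)$ to $1-\mathbf 1^{\mathsf T}b$, and all remaining entries to zero. Then $A$ is doubly stochastic. The Schur complement of $I-zB$ in $I-zA$ has unit diagonal contribution $I$, entries $-z$ along the hub path, and the additional term $-z(1+\theta_B)$ in position $(h_1,h_M)$. Its determinant is $1-z^M(1+\theta_B)$. □

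We use two basic modules, both with zero self-weights.

- A *plain path* of size $\ell$ has $\ell$ agents and unit link weights. Its first agent is the input and its last agent is the output. By (2), its response is $u_\ell$.
- A *splitter* of size $\ell_1+\ell_2$ consists of two plain paths of sizes $\ell_1$ and $\ell_2$, with their inputs and outputs, and a link of arbitrary weight $x$ from the end of the first to the start of the second. By (2), its response is
$$x\,u_{\ell_1+\ell_2}+(1-x)(u_{\ell_1}+u_{\ell_2}). \tag{5}$$

Let $\mathcal L$ be a finite set of positive integers that contains $1$, and in which every other element is a sum of two, possibly equal, elements. A *ladder* on $\mathcal L$ is a disjoint union of plain paths with sizes in $\mathcal L$ and of one splitter of each size $\ell\in\mathcal L\setminus\{1\}$, whose two parts have sizes in $\mathcal L$.

**Lemma 3.2 *(Responses of a ladder)*** *Consider a ladder on $\mathcal L$ with $N$ agents. Let $\phi$ be a linear combination of the $u_\ell$, $\ell\in\mathcal L$, with $\phi'(1)=N$ in the field. Then the ladder has a nilpotent balanced weighting with response $\phi$.*

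**PROOF:** Use (5) to choose the splitter weights in decreasing order of size, so that the response and $\phi$ have the same coefficient of $u_\ell$ for every $\ell>1$. Their difference is then a multiple of $z-1$. Its derivative at $1$ vanishes by (4), so it is zero. The weighting is nilpotent because it is strictly triangular. □

**Lemma 3.3 *(Completion to an averaging network)*** *Let $n\ge3$ be nonzero in the field. Suppose that a module with $n-3$ agents has a nilpotent balanced weighting with response $(n-3)u_1$. Add two agents, each both an input and an output, and one link between them. Then the $1$-closure admits an averaging matrix.*

**PROOF:** Let $\lambda=1-1/n$, and weight the new agents by $\begin{bmatrix}\lambda&(n-2)\lambda\\0&0\end{bmatrix}$. For the whole module, $\det(I-zB)=1-\lambda z$. By (3) and the equality $(n-1)(1-\lambda)=\lambda$,
$$1+\theta_B=1+(n-1)(z-1)+\frac{(n-1)\lambda(z-1)^2}{1-\lambda z}=\frac{1-\lambda}{1-\lambda z}.$$
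Lemma 3.1 gives $\det(I-zA)=1-z$. □

## 4 Analysis of Characteristic Sets

Our main result describes all characteristic sets.

**Theorem 4.1 *(Classification of characteristic sets)*** *For a set $P$ of primes, the following are equivalent:*

*(i) $P=\mathcal P(\mathcal G)$ for a directed graph $\mathcal G$ with at least two agents;*

*(ii) $P$ omits at least one prime, and $P=\mathcal P(\mathcal S)$ for a finite system $\mathcal S$ of integer polynomial equations;*

*(iii) $P$ omits at least one prime, and it differs by finitely many primes from the set of primes modulo which some nonzero $f\in\mathbb Z[x]$ has a root.*

*The graph in (i) can always be chosen strongly connected.*

**Example 1 *(Sets that do and do not occur)*** Taking $f=1$ shows that every finite set of primes occurs. Taking $f=x$ gives every cofinite set that omits a prime, and $f=x^3-2$ gives the primes modulo which $2$ is a cube.

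If $\mathcal P(\mathcal G)$ is infinite, then $f$ is nonconstant. In that case $\mathcal P(\mathcal G)$ contains all but finitely many of the primes that split completely in the splitting field of $(x^2+1)f(x)$. These primes have positive density and are congruent to $1$ modulo $4$. Thus every characteristic set is finite or has positive density, and the primes $p\equiv3\pmod4$ do not form a characteristic set. □

**PROOF of Theorem 4.1:**

*(i) ⟹ (ii)* The conditions (1), together with $ny=1$, form a polynomial system in $y$ and the weights. The prime divisors of $n$ are omitted.

*(ii) ⟹ (iii)* This is (F3).

*(iii) ⟹ (ii)* Let $a$ be the product of the primes to be added, and $a'$ the product of those to be removed. Use the system $af(x)=0$, $a'y=1$.

*(ii) ⟹ (i)* Choose a prime $q\notin P$ and apply Theorem 5.1 below. □

Undirected graphs are more constrained. In particular, their characteristic sets are never finite when they are connected.

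**Theorem 4.2 *(Undirected networks)*** *Let $\mathcal G$ be a connected undirected graph with $n\ge2$ agents.*

*(i) The set $\mathcal P(\mathcal G)$ has density at least $1/(n-1)!$.*

*(ii) If $\mathcal G$ is a tree and $n\ge3$, the density is less than one.*

*(iii) If $\mathcal G$ is a star, then $p\in\mathcal P(\mathcal G)$ if and only if the remainder of $n$ modulo $p$ is a nonzero divisor of $p-1$. For $p>n$, this means $p\equiv1\pmod n$.*

*(iv) If one directed link is added between two leaves of a star with $n\geq3$, the characteristic set consists of all primes not dividing $n$.*

**Example 2 *(Three agents on a path)*** The characteristic set consists of $2$ and the primes $p\equiv1\pmod3$. Over $\mathbb F_7$, with the middle agent listed first,
$$A=\begin{bmatrix}0&2&6\\2&6&0\\6&0&2\end{bmatrix}\quad\text{satisfies}\quad A^2=5\cdot\mathbf 1\mathbf 1^{\mathsf T}=3^{-1}\mathbf 1\mathbf 1^{\mathsf T}.\qquad\square$$

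**PROOF of Theorem 4.2:**

*(i)* Let $F\in\mathbb Z^{(n-1)\times n}$ be the incidence matrix of a spanning tree, and let $A=I-F^{\mathsf T}WF$ with $W$ diagonal. Then (1) holds exactly when $WFF^{\mathsf T}$ has characteristic polynomial $(s-1)^{n-1}$. Since $FF^{\mathsf T}$ is positive definite, (F2) shows that the set $Z$ of complex solutions $W$ satisfies $1\le|Z|\le(n-1)!$. The stabilizer of a point of $Z$ has index at most $(n-1)!$ in $\Gamma$. The claim follows from (F1).

*(ii)* In a doubly stochastic weighting, the total weights crossing a cut in the two directions are equal. On a tree, every such weighting is therefore symmetric and has the form used in (i). A real solution would be diagonalizable with spectrum $\{1,0,\dots,0\}$, and hence equal to $n^{-1}\mathbf 1\mathbf 1^{\mathsf T}$. This is impossible because $\mathcal G$ is not complete. So complex conjugation fixes no point of $Z$, and (F1) applies.

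*(iii)* The doubly stochastic weightings of the star are those of Lemma 3.1 with $M=1$ and $B=\operatorname{diag}(\lambda_1,\dots,\lambda_{n-1})$. Put $g=\prod_i(1-\lambda_iz)$. By (3), condition (1) becomes

$$1+z\sum_i\frac{1-\lambda_i}{1-\lambda_iz}=\frac1g. \tag{6}$$

Suppose that (6) holds. The left side has only simple poles, and none at $z=1$. So the nonzero $\lambda_i$ are distinct and different from $1$, and $d:=\deg g\le p-2$. The right side is bounded at infinity, so the number of zero $\lambda_i$ is divisible by $p$. Hence $\nu:=d+1$ is the remainder of $n$ modulo $p$, and (6) reduces to
$$(1+dz)g+z(1-z)g'=1.$$
In coefficients, this reads $g_0=1$ and $(k+1)g_k=-(\nu-k)g_{k-1}$. Since $d+1<p$, the only solution of degree $d$ is
$$g=\frac{1-(1-z)^\nu}{\nu z}.$$
This polynomial splits over $\mathbb F_p$ exactly when $\nu$ divides $p-1$.

Conversely, suppose that the remainder $\nu$ divides $p-1$. Take $\lambda_i=1/(1-\zeta)$ once for each $\nu$-th root of unity $\zeta\ne1$, and take the other $n-\nu$ values to be zero. Then (6) holds.

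*(iv)* Apply Lemma 3.3 to $n-3$ plain paths of size one. □

## 5 Design of Networks with a Prescribed Characteristic Set

This section proves the remaining implication of Theorem 4.1.

**Theorem 5.1 *(Realization of a polynomial system)*** *For every finite system $\mathcal S$ of integer polynomial equations and every prime $q$, there is a strongly connected graph $\mathcal G$, whose number of agents is a power of $q$, such that $\mathcal P(\mathcal G)=\mathcal P(\mathcal S)\setminus\{q\}$.*

We first build a module that has a nilpotent balanced weighting exactly when $\mathcal S$ is solvable. We then place many copies of it in a network where averaging forces one copy to be nilpotent. Both steps use long cycles to control the self-weights, through the following lemma.

**Lemma 5.2 *(Multiplicities under a congruence)*** *In a field of characteristic $p$, let $\alpha_1,\dots,\alpha_r$ be distinct and nonzero, with $r\geq1$. Let $m_1,\dots,m_r$ be nonzero integers such that*
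$$\prod_j(1-\alpha_jz)^{m_j}\equiv1\pmod{z^K}.$$
*Then all the $m_j$ are divisible by a power $Q$ of $p$, possibly $Q=1$, with $Q\ge K/r$.*

**PROOF:** Let $Q$ be the largest power of $p$ dividing every $m_j$, and write the product as $f^Q$. Since $f^Q-1=(f-1)^Q$, the derivative $f'$ vanishes at $0$ to order at least $K/Q-1$. On the other hand,
$$\frac{f'}{f}=-\sum_j\frac{(m_j/Q)\,\alpha_j}{1-\alpha_jz}$$
is nonzero and has a numerator of degree at most $r-1$. Thus $K/Q\le r$. □

### 5.1 Encoding equations in a module

By introducing new unknowns, we may assume that each equation of $\mathcal S$ has one of the forms $w=0$, $w=1$, $w=w'+w''$, or $w=w'w''$. Replace each unknown $w$ by two unknowns $x_w,y_w$, subject to $x_w+y_w=0$. The four forms become
$$x_w=0,\qquad 1+y_w=0,\qquad y_w+x_{w'}+x_{w''}=0,\qquad x_w+x_{w'}y_{w''}=0 .$$
So we may assume that $\mathcal S$ is $g_1=\dots=g_m=0$, where each $g_e$ is a sum of monomials of the forms $1$, $x_i$, $y_j$ and $x_iy_j$. Repeated monomials are allowed.

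For an integer $D\ge4$, define a module $\mathcal T$ as follows. Its *junctions* are an agent $o$, an agent $X_i$ for each $x_i$, and an agent $Y_j$ for each $y_j$. The junctions are the inputs and also the outputs. There are links $o\to X_i$ and $Y_j\to o$. For each occurrence of a monomial in $g_e$, we add one line according to this table.

| Monomial | Line runs from | to | Number of relays |
|---|---|---|---|
| $1$ | $o$ | $o$ | $eD-1$ |
| $x_i$ | $X_i$ | $o$ | $eD-2$ |
| $y_j$ | $o$ | $Y_j$ | $eD-2$ |
| $x_iy_j$ | $X_i$ | $Y_j$ | $eD-3$ |

Every cycle of $\mathcal T$ passes through $o$ and through exactly one line. The cycle belonging to a monomial of $g_e$ has length $eD$.

Consider a balanced weighting $B$ with zero self-weights. Let $x_i$ and $y_j$ be the weights of $o\to X_i$ and $Y_j\to o$. By (R), all other links have weight one. Since any two cycles meet,

$$\det(I-zB)=1-\sum_{e=1}^m z^{eD}g_e(x,y). \tag{7}$$

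**Lemma 5.3 *(Test module)*** *There is a $D$ such that, for every prime $p$, the module $\mathcal T$ has a nilpotent balanced weighting over $\mathbb F_p$ if and only if $p\in\mathcal P(\mathcal S)$.*

**PROOF:** By (7), it suffices to choose $D$ so that every nilpotent balanced weighting has zero self-weights.

Let $\rho$ be the total number of junctions and lines, which does not depend on $D$. Let $\mathcal Z$ be the set of integers $\kappa Q$, where $Q$ is a prime power and $1\le\kappa\le(m+3)\rho^2$. This set has density zero in the integers. We can therefore choose $D>3\rho^2$ such that
$$aD+a'\notin\mathcal Z\qquad\text{for all integers } 1\le a\le m\rho,\quad |a'|\le3\rho .$$

Let $B$ be nilpotent and balanced. Every cycle has length at least $D$, so
$$1=\det(I-zB)\equiv\prod_v(1-b_{vv}z)\pmod{z^D}.$$
By (R), there are at most $\rho$ distinct self-weights. Each occurs $aD+a'$ times, for some $0\le a\le m\rho$ and $|a'|\le3\rho$.

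Suppose that one of them is nonzero. By Lemma 5.2, its multiplicity $aD+a'$ is a positive multiple of a prime power $Q\ge D/\rho>3\rho$. This forces $a\ge1$. Moreover, $(aD+a')/Q\le(m+3)\rho^2$. Thus $aD+a'\in\mathcal Z$, a contradiction. □

Fix such a $D$, and let $L$ be the number of agents of $\mathcal T$.

### 5.2 Embedding the module in a network

An averaging matrix has the eigenvalue one, and we need a module that supplies it without creating short cycles. For $M\geq2$, the *seed* consists of a cycle
$$w_0\to w_1\to\dots\to w_M\to w_0$$
and three plain paths of sizes $1$, $M$ and $M+1$. There is a link from $w_0$ to the first agent of each path. Besides the inputs and outputs of the paths, $w_0$ is an input, and $w_0$ and $w_M$ are outputs. The seed has $3M+3$ agents.

**Lemma 5.4 *(Response of the seed)*** *Let $n$ be nonzero in the field. Put $\gamma=1/n$ and $\Delta=1-z+\gamma z^{M+1}$. The seed has a balanced weighting $B$ with*
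$$\det(I-zB)=\Delta,\qquad \theta_B=\frac{\gamma z}{\Delta}-1+\psi,$$
*where $\psi$ is a linear combination of $u_1,u_M,u_{M+1}$ and $\psi'(1)=4M+3-n$.*

**PROOF:** Give $w_0$ self-weight one and all other agents self-weight zero. Give $w_M\to w_0$ the weight $-\gamma$. Give the links from $w_0$ to the three paths the weights
$$\xi_1=n-1,\qquad \xi_M=-1-\gamma,\qquad \xi_{M+1}=\gamma-1 .$$
All other links have weight one. Then $B$ is balanced and $\det(I-zB)=\Delta$.

The vector $b$ equals $\gamma$ at $w_0$ and $1-\xi_\ell$ at the start of the path of size $\ell$. The vector $c$ equals $2-n$ at $w_0$, $1+\gamma$ at $w_M$, and $1$ at the end of each path. Their other entries vanish. Hence the entry of $c(I-zB)^{-1}$ at $w_0$ is
$$\frac{2-n+(1+\gamma)z^M+\sum_\ell\xi_\ell z^\ell}{\Delta}=\frac1\Delta+1-n .$$
Substituting in (2) gives the stated response, with
$$\psi=(\gamma-1)u_1+\sum_\ell(1-\xi_\ell)u_\ell .$$
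Finally, $\Delta(1)=\gamma\neq0$, and the derivative of $\gamma z/\Delta$ at $1$ is $n-M$. So (4) gives $\psi'(1)=3M+3-(n-M)$. □

**PROOF of Theorem 5.1:**

*Construction.* The numbers $L$ and $q$ are fixed, and $k$ will be a sufficiently large integer. Set
$$M=2^k,\qquad \tau=10k+2,\qquad \mathcal L=\{1,\dots,L\}\cup\{2,4,\dots,M\}\cup\{M+1\}.$$
Let $\mathcal G$ be the $M$-closure of the disjoint union of $\tau$ copies of $\mathcal T$, the seed, and a ladder on $\mathcal L$.

The plain paths of the ladder are chosen as follows. Without them, $\mathcal G$ has at most $7M+4+\tau L+L^2\le8M$ agents. Let $n$ be the least power of $q$ that is at least the current number of agents, so that $n<8qM$. We reach exactly $n$ agents by adding at most $8q$ plain paths of size $M$ and at most $k$ whose sizes are smaller powers of two.

The graph $\mathcal G$ is strongly connected, and $q\notin\mathcal P(\mathcal G)$ because $q$ divides $n$.

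*A solution gives an averaging matrix.* Let $p\in\mathcal P(\mathcal S)$ with $p\ne q$. Give every copy of $\mathcal T$ the same nilpotent balanced weighting. Its response $\theta$ is a combination of $u_1,\dots,u_L$, with $\theta'(1)=L$. Weight the seed as in Lemma 5.4.

The polynomial $\phi=-\psi-\tau\theta$ is a combination of the $u_\ell$ with $\ell\in\mathcal L$. Its derivative at $1$ is $n-4M-3-\tau L$, which is the number of agents in the ladder. By Lemma 3.2, the ladder has a nilpotent balanced weighting with response $\phi$. The total response is then $\gamma z/\Delta-1$, and Lemma 3.1 gives
$$\det(I-zA)=\Delta-\gamma z^{M+1}=1-z.$$

*An averaging matrix gives a solution.* Let $A$ be any averaging matrix for $\mathcal G$ over $\mathbb F_p$. Its restrictions $B_1,\dots,B_\tau$ to the copies of $\mathcal T$ are balanced. By Lemma 5.3, it suffices to show that one of them is nilpotent. Eigenvalues are taken in $\overline{\mathbb F}_p$.

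Let $U$ be the set of agents outside the copies. It is covered by at most $6+2(L+k)+8q+k$ paths whose interior agents are relays. These are the hub, the agent $w_0$, four paths in the seed, the two parts of each splitter, and the plain paths of the ladder. By (R), each such path carries at most three distinct self-weights. For large $k$, the set $\Lambda=\{a_{vv}:v\in U\}$ therefore has at most $10k$ elements.

A cycle of $\mathcal G$ that is not contained in a copy of $\mathcal T$ either is the cycle of the seed or contains the whole hub. In both cases its length is at least $M$. Hence

$$1-z\equiv\prod_{i=1}^{\tau}\det(I-zB_i)\prod_{v\in U}(1-a_{vv}z)\pmod{z^M}. \tag{8}$$

Suppose that some $B_i$ has a nonzero eigenvalue $\alpha\notin\Lambda\cup\{1\}$. Divide (8) by $1-z$. The resulting product has at most $\tau L+10k+1$ distinct factors, and the exponent of $1-\alpha z$ lies between $1$ and $\tau L$. Lemma 5.2 gives
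$$2^k\le\tau L(\tau L+10k+1),$$
which is false for large $k$. Thus all nonzero eigenvalues of the $B_i$ lie in $\Lambda\cup\{1\}$, a set with at most $\tau-1$ elements.

Next, two different copies cannot share a nonzero eigenvalue $\alpha$. If they did, extend their two right eigenvectors by zero. The matrix $A-\alpha I$ maps both to vectors supported on $h_1$. Some nonzero combination $y$ of them therefore satisfies $Ay=\alpha y$. The vector $A^ty=\alpha^ty$ is nonzero and vanishes on the hub, so it is never a multiple of $\mathbf 1$. This contradicts averaging.

It follows that at most $\tau-1$ of the $B_i$ have a nonzero eigenvalue, so one of them is nilpotent. None of the conditions on $k$ depends on $p$, and the proof is complete. □

**Remark 1 *(Graphs with missing self-loops)*** The model of [1] also allows a graph to forbid some self-weights. This only adds equations to (1), so Theorem 4.1 holds unchanged for that larger class of graphs.

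## 6 Application to Sparse Averaging Networks

We now fix $n$ and $p\nmid n$, and let the graph vary. Let $\mu(n,p)$ be the least number of links in a graph with $n$ agents that averages over $\mathbb F_p$. Such a graph is strongly connected, so $\mu(n,p)\ge n$. A doubly stochastic weighting of a strongly connected graph with $n+r$ links has $r+1$ free parameters, while the determinant in (1) imposes $n-1$ equations. This count suggests that $2n-2$ links are needed. Ladders do much better.

**Theorem 6.1 *(Number of links)*** *Let $n\ge3$.*

*(i) There is one graph with $n$ agents and at most $n+4\log_2n$ links that averages over $\mathbb F_p$ for every $p\nmid n$.*

*(ii) For every $p\nmid n$, we have $\mu(n,p)\le n+8\log_2p+4$.*

*(iii) Uniformly over primes $p>n$, as $n\to\infty$,*
$$\mu(n,p)\ge n+\Bigl(\frac15-o(1)\Bigr)\frac{\log n}{\log\log n}.$$

**PROOF of Theorem 6.1 (i) and (ii):** Define the *excess* of a module as its number of links, including those to and from the hub, minus its number of agents. A plain path has excess $1$. A splitter has excess $3$, and so does the pair of agents added in Lemma 3.3.

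For every $N\ge0$ there is a ladder with $N$ agents and excess at most $4\log_2(N+2)-3$. To see this, let $k$ be the largest integer with $2^{k+1}-2\le N$, and use splitters of sizes $2,4,\dots,2^k$. Fewer than $2^{k+1}$ agents remain, and they fill at most $k+1$ plain paths whose sizes are powers of two. The excess is at most $4k+1$, as claimed.

*(i)* Take this ladder with $N=n-3$. Apply Lemma 3.2 with $\phi=(n-3)u_1$, and then Lemma 3.3. The number of links is at most
$$(n-1)+3+4\log_2(n-1)-3\le n+4\log_2n .$$

*(ii)* Write $n-3=pK+N$ with $0\le N<p$. Take a ladder with $N$ agents and response $Nu_1=(n-3)u_1$.

If $K>0$, take also a ladder with $p$ agents and response $0$, which Lemma 3.2 provides because $p=0$ in the field. Multiply the sizes of all its paths by $K$, keeping the splitter weights. By (5), this replaces $z$ by $z^K$ in the response, which remains zero. The new module has $pK$ agents and the same excess.

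Apply Lemma 3.3 to the union of the two modules. The number of links is at most
$$n+2+2\bigl(4\log_2(p+2)-3\bigr)\le n+8\log_2p+4.\qquad\square$$

Part (iii) is proved in the Appendix. Taking $n=p-1$ in (iii) shows that the term $8\log_2p$ in (ii) cannot be reduced by more than a factor $O(\log\log p)$ for all $n$ at once. The proofs of (i) and (iii) also apply over any field of characteristic zero.

## 7 Conclusion and Future Work

The characteristic of a finite-field averaging network cannot in general be chosen independently of its graph. Over directed graphs, the usable primes are restricted only by the facts that the design equations are polynomial and that $p$ cannot divide $n$. Connected undirected graphs always admit arbitrarily large primes, although trees with at least three agents also reject infinitely many.

Three questions remain open. First, does every connected undirected graph that is not a tree admit all sufficiently large primes? Theorem 4.2(iv) proves this only for graphs with an agent adjacent to all others. Second, we have not bounded the size of the graph in Theorem 5.1 polynomially in the size of $\mathcal S$. Third, the bounds on $\mu(n,p)-n$ in Theorem 6.1 differ by a factor of order $\log\log n$ when $p>n$, and we have no nontrivial lower bound when $p<n$.

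## APPENDIX

**PROOF of Theorem 6.1 (iii):** Let $A$ be an averaging matrix over $\mathbb F_p$, with $p>n$. Keep only the links of nonzero weight. The resulting graph is strongly connected. Let it have $n+r$ links, and put $\rho=5r+1$. We prove that

$$n\le\rho^3\,4^\rho\,\rho!\,, \tag{A-1}$$

which implies the claim.

*Groups of agents.* At most $2r$ agents are not relays, and together they have at most $3r$ outgoing links. Partition the agents into *groups*, each of which is a non-relay or a maximal line. If $r=0$, the whole cycle is one group. There are at most $\rho$ groups. Self-weights are constant on each group, and a cycle contains either all of a group or none of it.

Let $A^0$ be the off-diagonal part of $A$, and let $A^0_S$ be its principal submatrix on a set $S$ of agents. Then
$$\det(sI-A)=\sum_Sf_S(s),\qquad f_S(s)=\det(-A^0_S)\prod_{v\notin S}(s-a_{vv}).$$
A term $f_S$ is nonzero only if $S$ is a disjoint union of cycles, and hence a union of groups. Together with $f_*=-s^{n-1}(s-1)$, the nonzero terms form a family of at most $2^\rho+1$ polynomials whose sum is zero. Call a minimal linearly dependent subfamily a *circuit*.

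*Orders of vanishing within a circuit.* Scale the members of a circuit so that $\varphi_0+\dots+\varphi_k=0$. Here $k\le2^\rho$. Any $k$ of them are linearly independent and have degree less than $p$, so their Wronskian is nonzero. Indeed, after passing to a basis with distinct degrees, its leading coefficient is a nonzero multiple of the Vandermonde determinant of those degrees.

Up to sign, this Wronskian does not depend on which $\varphi_i$ is omitted. Define
$$\Omega_i=\det\bigl(\varphi_j^{(l)}/\varphi_j\bigr)_{j\ne i,\ 0\le l<k}.$$
It follows that $\varphi_i/\varphi_j=\pm\Omega_i/\Omega_j$.

Let $\Pi$ be the squarefree polynomial whose roots are $0$, $1$ and the self-weights. Its degree is at most $\rho+2$. Each $\Pi^l\varphi_j^{(l)}/\varphi_j$ is a polynomial of degree at most $l(\rho+1)$. Thus $\Pi^{\binom k2}\Omega_i$ is a nonzero polynomial of degree at most $\binom k2(\rho+1)\le h$, where $h:=\rho4^\rho$. Consequently,

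$$|\operatorname{ord}_\alpha\varphi_i-\operatorname{ord}_\alpha\varphi_j|\le h\qquad\text{for every }\alpha\in\mathbb F_p. \tag{A-2}$$

*An identity at $s=1$.* The adjugate of $I-A$ is a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. Its trace is the derivative of $s^{n-1}(s-1)$ at $1$, which equals one. So every principal minor of $I-A$ of order $n-1$ equals $1/n$.

For an agent $v$, the terms $f_S(1)$ with $v\notin S$ therefore sum to $(1-a_{vv})/n$. All the terms $f_S(1)$ sum to zero. Writing $\mathbf 1_S$ for the indicator vector of $S$, we obtain

$$\sum_Sf_S(1)\,\mathbf 1_S=-\frac1n\,\bigl(1-a_{vv}\bigr)_v. \tag{A-3}$$

Every linear relation in our family is a sum of relations supported on circuits. Decompose the relation $f_*+\sum_Sf_S=0$ in this way, and recall that $f_*(1)=0$. It follows that the vector (A-3) lies in the $\mathbb F_p$-span of the differences $\mathbf 1_S-\mathbf 1_{S'}$ for which $f_S$ and $f_{S'}$ belong to a common circuit.

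*Counting agents.* If $p\le\rho!$, then (A-1) follows from $n<p$. Assume that $p>\rho!$.

Fix a self-weight $\alpha\ne1$, and let $V_\alpha$ be the set of agents having it. This set consists of $d\le\rho$ groups, whose sizes form a vector $\ell\in\mathbb Z^d$. Restrict the preceding differences to $V_\alpha$, keeping one coordinate for each group. We obtain vectors $\delta\in\{0,\pm1\}^d$. Since $\operatorname{ord}_\alpha f_S=|V_\alpha\setminus S|$, inequality (A-2) gives $|\delta\cdot\ell|\le h$. By (A-3), the $\mathbb F_p$-span of these vectors contains $\mathbf 1$.

A matrix with entries in $\{0,\pm1\}$ and $d$ columns has minors of absolute value at most $\rho!<p$. Its rank is therefore the same over $\mathbb F_p$ and over $\mathbb Q$. By Cramer's rule, $\mathbf 1$ is a rational combination of at most $\rho$ of the vectors $\delta$, with coefficients of absolute value at most $\rho!$. Hence
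$$|V_\alpha|=\mathbf 1\cdot\ell\le\rho\cdot\rho!\cdot h .$$

A relay cannot have self-weight one, because its links have nonzero weight. So at most $\rho$ agents have self-weight one. Summing over the at most $\rho$ distinct self-weights proves (A-1). □
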